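# On the SCAD-Penalized Empirical Likelihood Estimator with Proportionally Many Gaussian Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper develops a limit theory for the empirical likelihood estimator of a linear instrumental variable model when the number of instruments is a fraction $\gamma>0$ of the sample size $n$. The data are sub-Gaussian, and the number of parameters $p_n$ is $O(n^{1/3-\epsilon})$. After an unknown linear transformation, all but $O(p_n)$ instruments are Gaussian and independent of the remaining data. In the normal model with jointly strong instruments, a suitably tuned SCAD-penalized estimator is $\sqrt{n/p_n}$-consistent and has the oracle property for every $\gamma<1/2$. For $\gamma>1/2$, the criterion is infinite everywhere with probability approaching one. The asymptotic variance is explicit and exceeds that of limited information maximum likelihood. For a fixed, possibly nonnormal, distribution of the regressors $x$ and the error $u$, we find the limit of the criterion. Under a rank condition and a strengthened exogeneity condition, and for all small $\gamma$, the estimator is consistent if and only if $E[xu\mid u^2]$ is proportional to $u^2$.

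**Keywords:** many instruments; oracle property; penalized empirical likelihood

**JEL Classification:** C14; C26; C52

## 1. Introduction

Structural models are often estimated with many instruments and with more candidate regressors than are needed. Penalized empirical likelihood (PEL) is a natural tool in this situation. The SCAD penalty of Fan and Li (2001) removes irrelevant regressors. The empirical likelihood (EL) estimator of Qin and Lawless (1994) has a leading bias that does not grow with the number of moment restrictions (Newey and Smith 2004).

Let $p_n$ and $r_n$ be the numbers of parameters and moment restrictions. Building on Leng and Tang (2012) and Chang et al. (2015), Ando and Sueishi (2019) showed that the PEL estimator converges at the rate $\sqrt{p_n/n}$, in which $r_n$ does not appear. They also showed that this rate is compatible with the oracle property. However, they assumed $r_n^4/n\to0$. The distribution theory of Donald et al. (2003), Newey and Windmeijer (2009), and Chang et al. (2015) requires at least $r_n^3/n\to0$.

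For limited information maximum likelihood (LIML), the case $r_n/n\to\gamma>0$ has long been understood (Kunitomo 1980; Morimune 1983; Bekker 1994). We know of no corresponding published theory for the EL estimator.

This paper provides one for the linear instrumental variable model. We assume sub-Gaussian data, $p_n=O(n^{1/3-\epsilon})$, and instruments that are independent Gaussian outside $O(p_n)$ unknown directions. There are three main results.

First, for a fixed distribution and $\gamma<1/2$, we find the limit of the EL criterion. The many instruments add a single convex constraint to the population EL problem.

Second, in the normal model with jointly strong instruments, the rate and the oracle property of Ando and Sueishi (2019) hold for every $\gamma<1/2$, under their conditions on the regularization parameter. The bound $1/2$ cannot be raised. The asymptotic variance has the form of Bekker's variance, with both coefficients strictly larger.

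Third, we determine when consistency survives without normal errors. For a fixed distribution and small $\gamma$, under a rank condition and a strengthened exogeneity condition, it survives exactly when $E[xu\mid u^2]$ is proportional to $u^2$. This condition always fails for a binary endogenous regressor with an unbounded error.

Chang et al. (2018) allow exponentially many restrictions, but they penalize the Lagrange multipliers so that few restrictions are active. Our estimator uses all of them. Chen et al. (2009) and Hjort et al. (2009) studied the EL ratio with $r_n/n\to0$, and Tsao (2004) pointed out the role of $n/2$ for its existence at the true parameter. Boot and Ligtenberg (2023) allow proportionally many restrictions in tests based on the continuous updating criterion.

Our proofs borrow two methods from high-dimensional M-estimation: Gaussian comparison (Gordon 1988; Amelunxen et al. 2014; Thrampoulidis et al. 2018) and leave-one-out analysis (El Karoui et al. 2013; Sur and Candès 2019). Those works treat convex problems. Here only the problem for the multiplier is convex, and its value must then be minimized globally over the parameter.

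Section 2 states the results, and Section 3 concludes. Appendix A contains the proofs.

## 2. PEL Estimator and Asymptotic Results

Let $(y_i,x_i,z_i)$, $i=1,\dots,n$, be independent copies of $(y,x,z)$, where

$$y=x'\theta_0+u,\qquad E[zu]=0,\qquad x\in\mathbb R^{p_n},\quad z\in\mathbb R^{r_n}.$$

Put $m_i(\theta)=z_i(y_i-x_i'\theta)$ and $\phi(w)=w-1-\log w$. The EL criterion is

$$\hat Q_n(\theta)=\sup_\lambda\frac1n\sum_{i=1}^n\log\{1+\lambda'm_i(\theta)\}=\inf\Big\{\frac1n\sum_{i=1}^n\phi(w_i):w_i>0,\ \sum_{i=1}^nw_im_i(\theta)=0\Big\}.$$

The supremum is over those $\lambda$ for which the logarithms are defined. When the value is finite, both extrema are attained and the optimal weights sum to $n$.

The PEL estimator $\hat\theta_n$ is a global minimizer of $\hat Q_n(\theta)+\sum_jp_{\kappa_n}(\theta_j)$ over a closed set $\Theta_n$ that contains a ball of fixed radius around $\theta_0$. The SCAD penalty $p_\kappa(t)$ is continuous and nondecreasing in $|t|$. It equals $\kappa|t|$ for $|t|\le\kappa$ and $(a_0+1)\kappa^2/2$ for $|t|\ge a_0\kappa$, where $a_0>2$. The choice $\kappa_n=0$ gives the EL estimator.

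We write $\theta_0=(\theta_{10}',0')'$, where $\theta_{10}$ contains the $q_n$ nonzero elements, and partition $\hat\theta_n=(\hat\theta_{1n}',\hat\theta_{2n}')'$ accordingly. The subscript $11$ denotes the leading $q_n\times q_n$ block of a matrix. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Assumption 1.** *(i) There is a nonsingular matrix $T_n$ with $T_nz=(\zeta',\xi')'$, where $\xi\sim N(0,I_{d_n})$ is independent of $(u,x,\zeta)$; (ii) $\gamma_n=d_n/n\to\gamma\in(0,1/2)$; (iii) $\dim\zeta=O(p_n)$, and $p_n=O(n^{1/3-\epsilon})$ for some $\epsilon>0$.*

**Assumption 2.** *(i) The law of $u$ does not depend on $n$, and $P(y=x'\theta)=0$ for every $\theta$; (ii) $E\exp[\{(u,x',\zeta')\nu\}^2/C]\le2$ for every unit vector $\nu$; (iii) The second moment matrices of $(u,x')'$ and of $\zeta$ have eigenvalues at least $c$.*

The matrix $T_n$ is unknown, so every observed instrument may be relevant. For example, suppose that $x=\Pi'z+v$, where $z$ is centered normal with any nonsingular covariance matrix and is independent of $(u,v)$. If $\Lambda=\operatorname{Var}(\Pi'z)$ is nonsingular, Assumption 1 (i) holds with $\zeta=\Lambda^{-1/2}\Pi'z$. We call this the *normal model* when $(u,v)$ is also centered normal. In general, $\zeta$ may be nonnormal, and the first stage and the variance of $u$ may depend on it nonlinearly.

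To describe the limit of $\hat Q_n$, define for $\tau>0$

$$M(e,t,\tau)=\min_{w>0}\Big\{\phi(w)+tew+\frac\tau2e^2w^2\Big\}.$$

We use the minimizer and four related functions of $(e,t,\tau)$:

$$w=\frac{2}{1+et+\sqrt{(1+et)^2+4\tau e^2}},\quad a=ew,\quad b=t+\tau a,\quad g=bw,\quad f=\frac1{1+\tau a^2}.\tag{1}$$

Let $h\sim N(0,1)$ be independent of the data, let $\|\cdot\|_2$ be the $L^2$ norm, and let $\sigma^2=E[u^2]$. With the rescaled residual $e_\theta=\sigma(y-x'\theta)/\|y-x'\theta\|_2$, put

$$G_\gamma(\theta,\mu,s,\tau)=E[M(e_\theta,\mu'\zeta+sh,\tau)]+\frac{\gamma s^2}{2\tau},$$

$$D_\gamma(\theta,\mu,s)=\inf_{\tau>0}G_\gamma(\theta,\mu,s,\tau),\qquad Q_\gamma(\theta)=\sup_{\mu,\ s>0}D_\gamma(\theta,\mu,s).$$

Minimizing over $\tau$ first gives

$$D_\gamma(\theta,\mu,s)=\inf_{W}\Big\{E[\phi(W)]+\mu'E[\zeta e_\theta W]+s\big(E[he_\theta W]+\sqrt\gamma\,\|e_\theta W\|_2\big)\Big\}.\tag{2}$$

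Here $W$ ranges over positive functions of $(u,x,\zeta,h)$. By truncation, it suffices to take $\log W$ bounded.

Equation (2) is the dual function of a population EL problem in which the $d_n$ Gaussian restrictions are replaced by the one constraint $E[he_\theta W]+\sqrt\gamma\|e_\theta W\|_2\le0$. It shows that $D_\gamma$ is concave in $(\mu,s)$. It also shows that $Q_\gamma$ is unchanged if $e_\theta$ is multiplied by a nonzero constant.

We say that *the distribution is fixed* if $\theta_0$ and the law of $(u,x,\zeta)$ do not depend on $n$, and $\Theta_n=\Theta$ is compact.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the distribution is fixed, and $\kappa_n\to0$. Then $\hat Q_n(\theta)\to Q_\gamma(\theta)\in[0,\infty]$ in probability for every $\theta$. Moreover, $P(\hat\theta_n\in F)\to0$ for every closed $F\subset\Theta$ that contains no minimizer of $Q_\gamma$ over $\Theta$.*

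If instead $\gamma>1/2$, then $\hat Q_n\equiv\infty$ with probability approaching one. This is shown after the proof of Theorem 1.

The added constraint is binding even at $\theta_0$, and its cost depends on the shape of the residual distribution. Valid instruments therefore do not guarantee that $\theta_0$ minimizes $Q_\gamma$. Let $\beta=E[xu]/\sigma^2$ and $\tilde x=x-\beta u$. The next conditions lead to the rate $\sqrt{p_n/n}$.

**Assumption 3.** *(i) $E[\zeta u\mid u^2]=0$; (ii) $E[xu\mid u^2]=\beta u^2$.*

**Assumption 4.** *There is $R\ge1$ such that, for all large $n$ and all $\theta\in\Theta_n$,*

$$\sup_{\|\mu\|\le R,\ 1/R\le s\le R}D_{\gamma_n}(\theta,\mu,s)\ge Q_{\gamma_n}(\theta_0)+c\min\{1,\|\theta-\theta_0\|^2\}.$$

**Assumption 5.** *$q_n\kappa_n^2\to0$ and $\sqrt{q_n}\kappa_n/\min_{j\le q_n}|\theta_{j0}|\to0$.*

Assumption 3 (i) holds if $\zeta$ is centered and independent of $u$, or if $u$ is symmetric given $\zeta$. In the model $x=\Pi'z+v$ above, Assumption 3 (ii) holds if $E[v\mid u]$ is proportional to $u$. Both parts hold if $u$ is symmetric given $(\tilde x,\zeta)$, which permits an intercept and heteroskedasticity.

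Assumption 4 is an identification condition. Theorem 3 derives it from primitive conditions. Assumption 5 is the condition on the regularization parameter used by Ando and Sueishi (2019).

For each $\gamma\in(0,1/2)$, the equations

$$E[w]=1,\qquad E[1-f]=\gamma,\qquad\text{with }(e,t)=(u,sh),\tag{3}$$

have a unique solution $(s_\gamma,\tau_\gamma)$; see Lemma A1. Evaluate the functions in (1) at $(u,s_{\gamma_n}h,\tau_{\gamma_n})$, and define

$$\Omega=E[fa^2\zeta\zeta'],\qquad\Gamma=E[fw^2\zeta\tilde x'],\qquad\Psi=E[(\tau fw^4-g^2)\tilde x\tilde x'],$$

$$J=\Psi+\Gamma'\Omega^{-1}\Gamma,\qquad\Sigma=\operatorname{Var}(g\tilde x+a\Gamma'\Omega^{-1}\zeta),\qquad V_{1n}=J_{11}^{-1}\Sigma_{11}J_{11}^{-1}.$$

**Theorem 2.** *Under Assumptions 1–5, $\hat\theta_n$ exists with probability approaching one, and $\|\hat\theta_n-\theta_0\|=O_p(\sqrt{p_n/n})$. If also $\kappa_n\sqrt{n/p_n}\to\infty$, then:*

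1. *With probability approaching one, $\hat\theta_{2n}=0$ and $\hat\theta_n$ minimizes $\hat Q_n$ subject to $\theta_2=0$.*
2. *$\|\hat\theta_{1n}-\theta_{10}\|=O_p(\sqrt{q_n/n})$.*
3. *$\sqrt nB_nV_{1n}^{-1/2}(\hat\theta_{1n}-\theta_{10})\xrightarrow{d}N(0,B)$ whenever $B_n$ has a fixed number of rows and $B_nB_n'\to B$.*

*If $\kappa_n=0$, statement 3 holds for the whole vector, with $J^{-1}\Sigma J^{-1}$ in place of $V_{1n}$.*

As in Ando and Sueishi (2019), the rate does not require sparsity. Their proof compares EL with the likelihood of a least favorable submodel, using the fact that the multiplier tends to zero. Here the multiplier does not tend to zero, and the weights do not tend to one.

We expand instead around the solution of the EL problem that uses only $\xi$. That solution is a function of the $u_i$ and $\xi_i$. Conditionally on them, Assumption 3 makes the score a sum of independent centered vectors.

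**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *In the normal model with $\lambda_{\min}(\Lambda)\ge c$, Assumptions 3 and 4 hold for every $\gamma\in(0,1/2)$. Moreover, with $\Upsilon=\operatorname{Var}(v\mid u)$,*
$$V_{1n}=\sigma^2\big\{A_1(\gamma_n)\Lambda_{11}^{-1}+A_2(\gamma_n)\Lambda_{11}^{-1}\Upsilon_{11}\Lambda_{11}^{-1}\big\}.\tag{4}$$
*The coefficients are $A_1=E[(g/\iota+a/\chi)^2]$ and $A_2=E[g^2]/\iota^2$, where $\chi=E[ua]$ and $\iota=\tau_\gamma\chi^2/\gamma$, all computed for $u\sim N(0,1)$. They satisfy $A_1(\gamma)>1$ and $A_2(\gamma)>\gamma/(1-\gamma)$.*
2. *Suppose that Assumption 3 holds and $\|E[\zeta x']\nu\|\ge c\|\nu\|$ for all $\nu$. Then Assumption 4 holds for every $\gamma<\gamma_0$, where $\gamma_0>0$ depends only on the law of $u$ and the constants in these conditions.*

Bekker's (1994) variance for LIML is (4) with coefficients $1$ and $\gamma/(1-\gamma)$. Thus, in the normal model, EL keeps its convergence rate for every $\gamma<1/2$, but it is strictly less efficient than LIML.

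The last theorem shows that Assumption 3 (ii) cannot be dropped.

**Theorem 4.** *Suppose that Assumptions 1, 2, and 3 (i) hold, the distribution is fixed, and $\kappa_n\to0$. If Assumption 3 (ii) fails, there is a smallest $j\ge2$ with $E[\tilde xu^{2j-1}]\ne0$, and*

$$\nabla Q_\gamma(\theta_0)=\pi_j\,(\gamma/\sigma^2)^jE[\tilde xu^{2j-1}]+o(\gamma^j)\quad\text{as }\gamma\to0,$$

*where $\pi_j\ne0$ depends only on $j$. For every $\gamma\in(0,1/2)$ outside a set with no accumulation point in $[0,1/2)$, there is a neighborhood $U$ of $\theta_0$ with $P(\hat\theta_n\in U)\to0$.*

Combining Theorems 2–4 gives an exact characterization.

**Corollary 1.** *Suppose that Assumptions 1, 2, and 3 (i) hold, the distribution is fixed, $E[\zeta x']$ has full column rank, and $\kappa_n\to0$. For all sufficiently small $\gamma>0$, the PEL estimator is consistent if and only if $E[xu\mid u^2]=\beta u^2$. In that case it is $\sqrt n$-consistent.*

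If a regressor is bounded, its element of $E[xu\mid u^2]$ is $O(|u|)$. The condition therefore fails whenever such a regressor is correlated with an unbounded error.

The constants $\pi_j$ are given by a formula that vanishes at $j=1$, in agreement with the absence of a bias of order $r_n/n$ (Newey and Smith 2004). The proof of Theorem 4 shows that this cancellation occurs at no other order.

## 3. Conclusions

We derived the behavior of the EL and PEL estimators with proportionally many Gaussian instruments. In the normal model with jointly strong instruments, the rate $\sqrt{p_n/n}$ and the oracle property hold for every $\gamma<1/2$. Outside that model, consistency depends on the form of the endogeneity, even when all instruments are valid.

Unlike Ando and Sueishi (2019), we did not treat nonlinear moment functions. We also did not determine how far the normality of $\xi$ can be relaxed, or construct standard errors for the general case.

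## Appendix A

We drop the subscript $n$ from $p_n$, $q_n$, $d_n$, and $\kappa_n$, and write w.p.a.1 for "with probability approaching one." Matrix norms are operator norms unless marked $F$. Let $\Delta=\theta-\theta_0$, and let $\Xi$ be the $n\times d$ matrix with rows $\xi_i'$. Let $\mathbf h\sim N(0,I_n)$ be independent of the data. By invariance of $\hat Q_n$, we take $z=(\zeta',\xi')'$.

Multiplying $(y,x,z)$ by the sign of $u$ changes neither the moment function nor the assumptions. It also leaves $G_\gamma$, $J$, and $\Sigma$ unchanged, because $M(-e,-t,\tau)=M(e,t,\tau)$. Hence, except in calculations for the normal model, we assume $u>0$. Assumption 3 then reads $E[\zeta\mid u]=0$ and $E[\tilde x\mid u]=0$.

We use three published results. In the first two, $L$ is a uniformly distributed subspace of $\mathbb R^n$ of codimension $m$.

**(F1)** (Gordon 1988, Corollary 3.4.) Let $\mathcal A$ be a set of unit vectors whose width $E\sup_{v\in\mathcal A}\mathbf h'v$ is at most $\sqrt m-1-t$, with $t>0$. Then $P(L\cap\mathcal A\ne\emptyset)\le3.5e^{-t^2/18}$.

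**(F2)** (Amelunxen et al. 2014, Theorem I.) Let $P_{\mathcal C}$ be the projection onto a closed convex cone $\mathcal C$, and let $\varepsilon\in(0,1)$. If $E\|P_{\mathcal C}\mathbf h\|^2\ge m+\sqrt{8n\log(4/\varepsilon)}$, then $P(L\cap\mathcal C\ne\{0\})\ge1-\varepsilon$.

**(F3)** (Nesterov 2004, Theorems 4.1.11 and 4.1.13.) Let $F$ be a sum of logarithms of affine functions. Suppose that $\tilde H=-\nabla^2F(\tilde\lambda)$ is positive definite and $\nu=\|\tilde H^{-1/2}\nabla F(\tilde\lambda)\|\le1/2$. Then $F$ has a unique maximizer $\lambda^*$, and $\|\tilde H^{1/2}(\lambda^*-\tilde\lambda)\|\le2\nu$.

The first-order condition for $w$ gives

$$w=\frac1{1+eb},\qquad w+ta+\tau a^2=1,\qquad0<w\le1+\frac{t^2}{4\tau}.\tag{A1}$$

Differentiation gives $da=f(w^2\,de-a^2\,dt-a^3\,d\tau)$ and

$$M_e=g,\quad M_t=a,\quad M_\tau=\frac{a^2}2,\quad M_{ee}=\tau fw^4-g^2,\quad M_{et}=fw^2,\quad M_{tt}=-fa^2.\tag{A2}$$

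Call a function *regular* if it is a polynomial in $e,t,\tau,w,f$. Derivatives of regular functions are regular. By (A1), they are bounded by polynomials in $|e|,|t|,\tau,1/\tau$, which justifies differentiation under expectations. Since $\partial(\tau a)/\partial\tau=fa$,

$$2\tau^2\,\partial G_\gamma/\partial\tau=E[(\tau a)^2]-\gamma s^2\quad\text{is strictly increasing in }\tau.\tag{A3}$$

In particular, a stationary point in $\tau$ is the global minimizer in $\tau$.

**Lemma A1.** *Under Assumption 2, for each $\gamma\in(0,1/2)$, (3) has a unique solution in $[0,\infty)\times(0,\infty)$. It has $s_\gamma>0$, is a nondegenerate stationary point of $G_\gamma(\theta_0,0,\cdot,\cdot)$, and is real analytic in $\gamma$. As $\gamma\to0$, $s_\gamma^2\sim\tau_\gamma\sim\gamma/\sigma^2$.*

**Proof of Lemma A1.** If $s=0$, then $w<1$, so any solution has $s>0$. Gaussian integration by parts gives $E[ah]=-(s/\tau)E[1-f]$. By (A1), (3) is therefore equivalent to

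$$E[ah]=-\gamma s/\tau,\qquad E[a^2]=\gamma s^2/\tau^2.\tag{A4}$$

These are the stationarity conditions of $G_\gamma$.

For existence, write $s=\alpha\sqrt\tau$. The variable $X=\sqrt\tau a>0$ solves $1/X-X=\alpha h+1/(\sqrt\tau u)$. For fixed $\alpha$, the quantity $E[1-f]=E[X^2/(1+X^2)]$ increases strictly in $\tau$ from $0$ to $1/2$. The upper limit holds because, at $\tau=\infty$, changing the sign of $h$ turns $X$ into $1/X$. Hence the second equation of (3) defines a continuous function $\tau(\alpha)$.

At $\alpha=0$ we have $E[w]<1$. As $\alpha\to\infty$, monotonicity shows that $1/\{\alpha\sqrt{\tau(\alpha)}\}$ tends to the number $m>0$ with $P(h+m/u<0)=\gamma$. On that event $w\to\infty$, so $E[w]\to\infty$. Thus some $\alpha$ gives $E[w]=1$.

For uniqueness, (A3) and (A4) show that $w$ attains the infimum in (2) at $\mu=0$, and that $E[huw]+\sqrt\gamma\|uw\|_2=0$. Thus $w$ minimizes the strictly convex functional $E[\phi(W)]$ over the convex set $\{E[huW]+\sqrt\gamma\|uW\|_2\le0\}$. This determines $w$. The identity $1/w-1=suh+\tau u^2w$ then determines $(s,\tau)$.

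By (A2) and (A4), $\tau$ times the Hessian in $(s,\tau)$ is the quadratic form

$$(\nu_1,\nu_2)\mapsto E[f(\nu_1h+\nu_2a)^2]-(1-\gamma)\nu_1^2.$$

It is positive at $(0,1)$. It is negative at $(1,\tau/s)$, because $f<1$ and $E[(h+\tau a/s)^2]=1-\gamma$. Hence it is nonsingular.

For real $(e,t)$, the formula for $w$ is holomorphic in $\operatorname{Re}\tau>0$, with $|w(e,t,\tau)|\le w(e,t,\operatorname{Re}\tau)$. Integrating $t$ against the $N(0,s^2)$ density shows that $E[ah]$, $E[a^2]$, and $E[g\tilde x]$ are analytic in $(s,\tau)$. The implicit function theorem gives analyticity in $\gamma$.

Finally, put $\varepsilon=\sqrt\tau u$, so that $w=1-\varepsilon\alpha hw-\varepsilon^2w^2$. The formal solution is the Catalan series

$$\sum_{l\ge0}\frac{(-1)^l(2l)!}{l!\,(l+1)!}\,\varepsilon^{2l}(1+\varepsilon\alpha h)^{-2l-1}.$$

Repeated substitution shows that $w$ equals the part of this series of degree at most $2j$ in $\varepsilon$, plus $\varepsilon^{2j+1}$ times a polynomial in $\varepsilon,\alpha h,w$. Since $w\le1+\alpha^2h^2/4$, we have, uniformly in $\alpha\le2$ and $\tau\le1$,

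$$E[w\mid u]=1+\sum_{i=1}^j\pi_i(\alpha)\tau^iu^{2i}+O\big(\tau^{j+1/2}u(1+u)^{C}\big),\quad\pi_i(\alpha)=(2i)!\sum_{l=0}^i\frac{(-1)^l(\alpha^2/2)^{i-l}}{l!\,(l+1)!\,(i-l)!}.\tag{A5}$$

In particular, $\pi_1(\alpha)=\alpha^2-1$. As $\gamma\to0$, $\tau(\alpha)\to0$ uniformly in $\alpha\le2$. For fixed $\alpha\ne1$, $E[w]-1$ therefore eventually has the sign of $\alpha-1$. Hence the unique solution has $\alpha\to1$, and $\gamma=E[\tau fa^2]\sim\tau\sigma^2$. □

**Lemma A2.** *Under Assumptions 1, 2, and 3 (i), $Q_{\gamma_n}$ is smooth near $\theta_0$, with value $E[\phi(w)]$ and gradient $-E[g\tilde x]$ at $\theta_0$. Under Assumptions 1–4, the eigenvalues of $\Omega$, $J$, and $\Sigma$ lie in $[c,C]$ for large $n$.*

**Proof of Lemma A2.** We may replace $e_\theta$ by $u-\tilde x'\delta$, where

$$\delta=\Delta/(1-\beta'\Delta),\tag{A6}$$

because $y-x'\theta=(1-\beta'\Delta)(u-\tilde x'\delta)$. Write $G$ for the resulting version of $G_{\gamma_n}$.

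At $\delta=0$ and $\mu=0$, we have $\partial G/\partial\mu=E[a\zeta]=0$ for all $(s,\tau)$. At $(s_{\gamma_n},\tau_{\gamma_n})$, the Hessian in $\mu$ is $-\Omega$. Thus $(0,s_{\gamma_n},\tau_{\gamma_n})$ is a nondegenerate stationary point in $(\mu,s,\tau)$, and it continues smoothly to small $\delta$.

At such a point, (A3) shows that the concave function $D_{\gamma_n}$ is touched from above by $G$, with $\tau$ held fixed. Since $G$ has zero gradient there, the point maximizes $D_{\gamma_n}$. Hence $Q_{\gamma_n}$ is the stationary value of $G$, which gives its value and gradient.

Under Assumption 3 (ii), $\partial G/\partial\delta$ also vanishes at $(\delta,\mu)=0$ for all $(s,\tau)$. The Hessian of $G$ in $(\delta,\mu)$ is

$$N=\begin{pmatrix}\Psi&-\Gamma'\\-\Gamma&-\Omega\end{pmatrix}.$$

The Hessian of $Q_{\gamma_n}$ is therefore the Schur complement $J$, and Assumption 4 gives $\lambda_{\min}(J)\ge c$.

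If $k(u)>0$, $E[Y^2]\ge c$, and $E[Y^4]\le C$, then $E[k(u)Y^2]$ is bounded away from zero. This bounds $\Omega$ below. It also bounds $\Sigma$ below: for each $u$, the functions $g$ and $a$ of $h$ are linearly independent, so $\min_tE[(g+ta)^2\mid u]>0$. By continuity, these bounds are uniform for $\gamma_n$ near $\gamma$. The upper bounds follow from the Cauchy–Schwarz inequality. □

The next two lemmas control the criterion globally. Let $\varepsilon_n=\sqrt{p/n}\,\log^2n$.

**Lemma A3.** *Suppose that Assumptions 1 and 2 hold. Fix $R\ge1$, and let $\gamma'$ be $\gamma_n$ or $\gamma$. There are $c$ and $C$ such that, w.p.a.1,*

$$\hat Q_n(\theta)\ge\inf_{\tau\ge c}G_{\gamma'}(\theta,\mu,s,\tau)-\varepsilon_n-C|\gamma'-\gamma_n|\tag{A7}$$

*for all $\theta\in\mathbb R^p$, $\|\mu\|\le R$, and $s\in[1/R,R]$.*

**Proof of Lemma A3.** Write $e_i$ for the $i$th copy of $e_\theta$, and $t_i=\mu'\zeta_i+sh_i$. Let $\mathcal E$ be the event that:

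- the sample second moment matrix of $(u,x')'$ has eigenvalues in $[c,C]$;
- $\|\mathbf h\|\le2\sqrt n$, and $\|\mathbf h_I\|\le\sqrt d/2$ for all index sets with $|I|\le\varepsilon n$, where $\varepsilon$ is a small constant;
- $n^{-1}\sum_iM(e_i,t_i,\tau)$ is within $\varepsilon_n/2$ of its mean for all $\theta$, $\|\mu\|\le R$, $s\le R$, and $\tau\in[c,n]$.

Then $P(\mathcal E)\to1$. For the last item, $e_\theta$ is a linear form in $(u,x)$ with a bounded coefficient vector. Moreover, $|M|\le C(\log n+e^2+t^2)$, because $M\ge-t^2/(2\tau)$ and we may insert $w=(1+\tau e^2)^{-1/2}$ for an upper bound. Apply Bernstein's inequality on a net of $\exp(Cp\log n)$ points, and use the polynomial derivative bounds between net points.

Consider all $\theta$ and all positive weights such that $\sum_iw_i=n$, $\sum_iw_ie_i\zeta_i=0$, and $n^{-1}\sum_i\phi(w_i)$ is smaller than the right side of (A7) for some admissible $(\mu,s)$. Let $\mathcal A$ be the set of resulting directions $\mathbf a/\|\mathbf a\|$, where $a_i=w_ie_i$. This set does not depend on $\Xi$ or $\mathbf h$. If (A7) fails, then $\mathcal A$ meets the kernel of $\Xi'$.

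Suppose that $\mathcal E$ holds and that one of these vectors satisfies $-\mathbf h'\mathbf a\ge(\sqrt d-\log n)\|\mathbf a\|$. Since

$$\sum_i|a_i|^{1/2}\le\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_i|e_i|\Big)^{1/2}\le Cn,$$

at most $\varepsilon n$ of the $|a_i|$ exceed a large constant. Hence $-\mathbf h'\mathbf a\le\sqrt d\,\|\mathbf a\|/2+Cn$, which gives $\bar a=\|\mathbf a\|/\sqrt n\le C$. Put $\tau=s\sqrt{\gamma'}/\bar a\ge c$. Then

$$\frac1n\sum_it_ia_i+\frac\tau2\bar a^2+\frac{\gamma's^2}{2\tau}=s\Big(\frac{\mathbf h'\mathbf a}n+\sqrt{\gamma'}\,\bar a\Big)\le\frac{C\log n}{\sqrt n}+C|\gamma'-\gamma_n|.$$

By the definition of $M$,

$$\frac1n\sum_i\phi(w_i)\ge\frac1n\sum_iM(e_i,t_i,\tau)+\frac{\gamma's^2}{2\tau}-\frac{C\log n}{\sqrt n}-C|\gamma'-\gamma_n|.$$

If $\tau>n$, we may replace it by $n$ at a cost of $C/n$, because $M$ increases in $\tau$. The last item of $\mathcal E$ now contradicts the choice of the weights.

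Thus $\sup_{v\in\mathcal A}(-\mathbf h'v)\le\sqrt d-\log n$ on $\mathcal E$. W.p.a.1, the same bound holds for the median of this supremum given the data. The supremum is 1-Lipschitz in $\mathbf h$, so the width of $\mathcal A$ is at most $\sqrt d-\log n+C$. Now apply (F1). □

**Lemma A4.** *Suppose that Assumptions 1 and 2 hold, and fix $\theta$ and constants $l_n$. Suppose that weights built from $(u_i,x_i,\zeta_i,h_i)_{i\le n}$ satisfy, w.p.a.1 and with $a_i=w_ie_i$,*

$$w_i>0,\qquad\sum_ia_i\zeta_i=0,\qquad\frac1n\sum_i\phi(w_i)\le l_n,\qquad-\mathbf h'\mathbf a\ge(\sqrt d+\log n)\|\mathbf a\|.$$

*Then $\hat Q_n(\theta)\le l_n$ w.p.a.1. The same holds with $\zeta$ removed from both the hypothesis and the criterion.*

**Proof of Lemma A4.** Let $\mathcal C$ be the set of vectors $(w_ie_i)_{i\le n}$ with $w_i\ge0$, $\sum_iw_ie_i\zeta_i=0$, and $(\prod_iw_i)^{1/n}\ge e^{-l_n}n^{-1}\sum_iw_i$. It is a closed convex cone. Up to scale, its nonzero elements correspond to the weights with $\sum_iw_ie_i\zeta_i=0$ and $n^{-1}\sum_i\phi(w_i)\le l_n$.

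By hypothesis, $\|P_{\mathcal C}(-\mathbf h)\|\ge\sqrt d+\log n$ w.p.a.1. Comparing the median and the mean as before, the conditional mean of $\|P_{\mathcal C}\mathbf h\|^2$ is w.p.a.1 at least $(\sqrt d+\log n-C)^2$. By (F2), the kernel of $\Xi'$ contains a nonzero element of $\mathcal C$ w.p.a.1. □

**Proof of Theorem 1.** Let $l<Q_\gamma(\theta_1)$, and choose $(\mu,s)$ with $D_\gamma(\theta_1,\mu,s)>l$. The expectation of $M$ is continuous in $(\theta,\tau)$ and increases to infinity with $\tau$. Hence $\inf_{\tau\ge c}G_\gamma$ is continuous in $\theta$. By Lemma A3, there is a neighborhood of $\theta_1$ on which $\hat Q_n>l$ w.p.a.1.

For the upper bound, let $Q_\gamma(\theta)<l<\infty$. Write $e=e_\theta$ and $\mathcal R(W)=E[heW]+\sqrt\gamma\|eW\|_2$. We claim that some $W$ with bounded logarithm satisfies

$$E[\zeta eW]=0,\qquad\mathcal R(W)<0,\qquad E[\phi(W)]<l.\tag{A8}$$

Otherwise, the separating hyperplane theorem gives $(\mu,s,\nu)\ne0$, with $s,\nu\ge0$, such that

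$$\nu E[\phi(W)]+\mu'E[\zeta eW]+s\mathcal R(W)\ge\nu l\quad\text{for all }W.$$

Extend $D_\gamma$ to $s=0$ by (2). This does not increase its supremum, because $D_\gamma$ is concave and is finite at some point with $s>0$, by Lemma A1 applied to the law of $e$. If $\nu>0$, we obtain $Q_\gamma(\theta)\ge l$, a contradiction.

If $\nu=0$, put $t=\mu'\zeta+sh$. By a limiting argument, the inequality applies to $W1\{te<0\}$. It gives $E[teW]+s\sqrt\gamma\|eW\|_2\ge E[(te)_+W]$. Hence

$$D_\gamma(\theta,k\mu,ks)\ge E\log\{1+k(te)_+\}\quad\text{for all }k>0.$$

Here $P(te>0)>0$. This is clear if $s>0$. If $s=0$, then $te$ is nonnegative and not identically zero. Letting $k\to\infty$ gives a contradiction, which proves (A8).

Take independent copies $W_i$, and subtract $\nu_n'\zeta_ie_i$ from each, where $\nu_n=(\sum_ie_i^2\zeta_i\zeta_i')^{-1}\sum_iW_ie_i\zeta_i=O_p(n^{-1/2})$. The changes are uniformly $o_p(1)$. By the law of large numbers, the resulting weights satisfy Lemma A4 with $l_n=l$. This proves pointwise convergence.

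For each $\theta_1\in F$, there are $\theta_2\in\Theta$ and $l$ with $Q_\gamma(\theta_2)<l<Q_\gamma(\theta_1)$. Since the penalty tends to zero uniformly, some neighborhood of $\theta_1$ does not contain $\hat\theta_n$ w.p.a.1. Finitely many such neighborhoods cover $F$. □

Suppose instead that $\gamma>1/2$. The residual vectors lie in at most $(n+1)^p$ closed orthants, and w.p.a.1 none of them is zero. The unit vectors in these orthants have width at most $\sqrt{n/2}+\sqrt{2p\log(n+1)}$. By (F1), the kernel of $\Xi'$ misses them w.p.a.1, so $\hat Q_n\equiv\infty$.

We now turn to the local analysis. Write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>n^\varepsilon Y)=O(n^{-k})$ for all $\varepsilon,k>0$, uniformly in any observation indices. Let $\hat\lambda$ maximize $\sum_i\log(1+u_i\xi_i'\lambda)$, and put

$$\hat b_i=\xi_i'\hat\lambda,\qquad\hat w_i=\frac1{1+u_i\hat b_i},\qquad\hat a_i=u_i\hat w_i,\qquad\hat g_i=\hat b_i\hat w_i,$$

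$$H=\sum_i\hat a_i^2\xi_i\xi_i',\qquad K=\Xi H^{-1}\Xi',\qquad\hat\tau=\operatorname{tr}H^{-1}.$$

A subscript $(i)$ or $(ij)$ marks deleted observations. From here on, $t_i=\xi_i'\hat\lambda_{(i)}$ and $\omega_i=(\tilde x_i',\zeta_i')'$.

**Lemma A5.** *Suppose that Assumptions 1 and 2 hold.*

*(i) With probability $1-O(e^{-cn})$, $\hat\lambda$ exists, $\|\hat\lambda\|\le C$, $\lambda_{\min}(H)\ge cn$, $\|K\|\le C$, and $c\le\hat\tau\le C$. The same holds after deleting any one or two observations.*

*(ii) $t_i\prec1$, and $(\hat w_i,\hat b_i,K_{ii})$ differs from the value of $(w,b,\tau f)$ at $(u_i,t_i,\hat\tau)$ by $O_\prec(n^{-1/2})$.*

*(iii) For every regular $\psi$,*

$$\Big\|\frac1n\sum_i\psi(u_i,t_i,\hat\tau)\omega_i\omega_i'-E[\psi(u,s_{\gamma_n}h,\tau_{\gamma_n})\omega\omega']\Big\|=o_p(1).$$

**Proof of Lemma A5.** (i) Consider the unit vectors with at most $\varepsilon n$ coordinates below $-\varepsilon/\sqrt n$. Their width is at most

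$$E\|\mathbf h_+\|+E\max_{|I|\le\varepsilon n}\|\mathbf h_I\|+\varepsilon\sqrt n.$$

Because $\gamma<1/2$, this is less than $\sqrt{n-d}-c\sqrt n$ for small $\varepsilon$. Apply (F1) to the column space of $\Xi$, whose singular values lie in $[c\sqrt n,C\sqrt n]$ with probability $1-O(e^{-cn})$. With that probability,

$$\text{for every }\lambda,\text{ more than }\varepsilon n\text{ indices satisfy }\xi_i'\lambda\le-c\|\lambda\|.\tag{A9}$$

With the same probability, all but an arbitrarily small fraction of the $u_i$ lie in a compact subset of $(0,\infty)$. The constraints $1+u_i\xi_i'\lambda>0$ and (A9) then force $\|\lambda\|\le C$, so the maximizer exists.

Since $\sum_i\hat b_i^2\le Cn$, all but $\varepsilon n/2$ indices have $\hat a_i\ge c$. Then (A9) gives $\lambda_{\min}(H)\ge cn$, and hence the upper bounds on $\|K\|$ and $\hat\tau$. Since $\sum_i\hat w_i=n$, all but $d/2$ indices have $\hat a_i\le C$. At least $d/2$ eigenvalues of $H$ are therefore at most $Cn$, so $\hat\tau\ge c$. Deleting two observations affects none of these arguments.

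(ii) Put $\tau_i=\xi_i'H_{(i)}^{-1}\xi_i$. Independence and part (i) give $t_i\prec1$ and $\tau_i=\hat\tau_{(i)}+O_\prec(n^{-1/2})$. Define

$$\tilde a_i=a(u_i,t_i,\tau_i)\prec1,\qquad\tilde\lambda=\hat\lambda_{(i)}+H_{(i)}^{-1}\xi_i\tilde a_i.$$

Then $\xi_i'\tilde\lambda=b(u_i,t_i,\tau_i)$, so $u_i/(1+u_i\xi_i'\tilde\lambda)=\tilde a_i$. For $j\ne i$,

$$\tilde a_j:=\frac{u_j}{1+u_j\xi_j'\tilde\lambda}=\frac{\hat a_{j(i)}}{1+\rho_j},\qquad\rho_j=\hat a_{j(i)}\xi_j'H_{(i)}^{-1}\xi_i\,\tilde a_i.$$

Given the other observations, $\rho_j/\tilde a_i$ is centered normal with variance at most $\|H_{(i)}^{-1}\|$. Hence $\rho_j\prec n^{-1/2}$, and $\tilde\lambda$ is feasible.

We have $\sum_{j\ne i}\hat a_{j(i)}\xi_j=0$ and $\sum_{j\ne i}\hat a_{j(i)}\xi_j\rho_j=\tilde a_i\xi_i$. The full-sample gradient at $\tilde\lambda$ is therefore $\sum_{j\ne i}\tilde a_j\xi_j\rho_j^2$. Since $\tilde H=\sum_j\tilde a_j^2\xi_j\xi_j'$, the quantity $\nu$ in (F3) is at most $(\sum_j\rho_j^4)^{1/2}\prec n^{-1/2}$. It follows that

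$$\|\hat\lambda-\tilde\lambda\|\prec n^{-1},\qquad\|\hat\lambda-\hat\lambda_{(i)}\|\prec n^{-1/2},\qquad\max_j|\tilde a_j/\hat a_j-1|\prec n^{-1/2}.\tag{A10}$$

In particular, the quadratic forms of $H-\hat a_i^2\xi_i\xi_i'$ and $H_{(i)}$ agree up to a factor $1+O_\prec(n^{-1/2})$. Eigenvalue interlacing gives $\tau_i=\hat\tau+O_\prec(n^{-1/2})$. The Sherman–Morrison formula gives $K_{ii}=\tau_i/(1+\tau_i\hat a_i^2)+O_\prec(n^{-1/2})$. This proves (ii).

(iii) Fix $\tau\in[c,C]$, and put

$$Y_i(\lambda)=\psi(u_i,\xi_i'\lambda,\tau)\omega_i\omega_i'-E[\psi(u,\|\lambda\|h,\tau)\omega\omega'].$$

The expectation is bounded, and is Lipschitz in $(\|\lambda\|,\tau)$, in operator norm on the relevant compact set. Set any deleted-sample multiplier to zero if it does not exist or violates its bound in (i).

For $i\ne j$, the matrices $Y_i(\hat\lambda_{(ij)})$ and $Y_j(\hat\lambda_{(ij)})$ are conditionally independent and centered. Applying (A10) to the sample without $i$ gives $\|\hat\lambda_{(i)}-\hat\lambda_{(ij)}\|\prec n^{-1/2}$. By independence, $\xi_i'(\hat\lambda_{(i)}-\hat\lambda_{(ij)})\prec n^{-1/2}$ as well. Moreover, $\|\omega_i\|^2\prec p$ and $(\omega_i'\omega_j)^2\prec p$. Hence, for every $\varepsilon>0$,

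$$\big|E\operatorname{tr}\{Y_i(\hat\lambda_{(i)})Y_j(\hat\lambda_{(j)})\}\big|=O(pn^{\varepsilon-1/2}),$$

$$E\Big\|\frac1n\sum_iY_i(\hat\lambda_{(i)})\Big\|_F^2=O\{n^\varepsilon(p^2/n+p/\sqrt n)\}.$$

The last bound tends to zero for small $\varepsilon$. It also holds for $\partial\psi/\partial\tau$, so the convergence is uniform in $\tau\in[c,C]$. This proves (iii) with $(\|\hat\lambda\|,\hat\tau)$ in place of $(s_{\gamma_n},\tau_{\gamma_n})$.

The same argument applies with $\omega_i$ replaced by $1$. The identities $\sum_i\hat w_i=n$ and $\sum_i\hat a_i^2K_{ii}=d$ then show that $(\|\hat\lambda\|,\hat\tau)$ solves (3) up to $o_p(1)$. By compactness and Lemma A1, it converges in probability to $(s_\gamma,\tau_\gamma)$. □

Let $\mathcal F$ be generated by $(u_i,\xi_i)_{i\le n}$. For $\eta=(\delta',\mu')'$, define

$$\Phi(\eta)=\sup_\lambda\sum_i\log\{1+(u_i-\tilde x_i'\delta)(\zeta_i'\mu+\xi_i'\lambda)\},\qquad S=\sum_i\begin{pmatrix}-\hat g_i\tilde x_i\\\hat a_i\zeta_i\end{pmatrix}.$$

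With $\delta$ as in (A6), $n\hat Q_n(\theta)=\sup_\mu\Phi(\eta)$. Under Assumption 3, the summands of $S$ are independent and centered given $\mathcal F$.

**Lemma A6.** *Suppose that Assumptions 1–3 hold.*

*(i) $\operatorname{Var}(S\mid\mathcal F)/n=\operatorname{Var}\{(-g\tilde x',a\zeta')'\}+o_p(1)$. In particular, $\|S\|=O_p(\sqrt{np})$.*

*(ii) For any $C$, uniformly in $\|\eta\|\le Cn^{-1/6}$,*

$$\Phi(\eta)\ge\Phi(0)+S'\eta+\frac n2\eta'N\eta-o_p(n)\|\eta\|^2.$$

*(iii) W.p.a.1, $\Phi$ is smooth on $\|\eta\|\le\sqrt{p/n}\log n$. There is an $\mathcal F$-measurable matrix $\bar N=N+o_p(1)$ such that $\|\nabla\Phi(\eta)-S-n\bar N\eta\|=o_p(\sqrt n)$ uniformly on that ball.*

**Proof of Lemma A6.** Put $\dot e_i=-\tilde x_i'\delta$, $\dot t_i=\zeta_i'\mu$, and $k_i=\hat w_i^2\dot e_i-\hat a_i^2\dot t_i$. Use the trial multiplier $\tilde\lambda=\hat\lambda+H^{-1}\Xi'k$. It changes $\hat b_i$ by $\dot b_i=\dot t_i+(Kk)_i$, and

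$$\sum_i\xi_i(\hat w_i^2\dot e_i-\hat a_i^2\dot b_i)=0.\tag{A11}$$

The coefficient of $\eta$ in $(Kk)_i$ is a sum of vectors that are independent and centered given $\mathcal F$. Since $\sum_jK_{ij}^2\le C$, the Marcinkiewicz–Zygmund inequality bounds its norm by $O_\prec(\sqrt p)$. Also $\|\sum_i\omega_i\omega_i'\|\prec n$. Thus, uniformly in $\eta$,

$$\max_i(|\dot e_i|+|\dot b_i|)\prec\sqrt p\,\|\eta\|,\qquad\|\dot e\|+\|\dot b\|\prec\sqrt n\,\|\eta\|.\tag{A12}$$

For $\|\eta\|\le Cn^{-1/6}$, the first bound is a negative power of $n$, while $u_i,\hat b_i,\hat w_i\prec1$. So $\tilde\lambda$ is feasible. A Taylor expansion of $\log(1+eb)$ gives

$$\Phi(\eta)\ge\Phi(0)+S'\eta+\tfrac12\eta'\mathcal N\eta-O_\prec(n\sqrt p\,\|\eta\|^3),$$

where the symmetric matrix $\mathcal N$ is defined by

$$\eta'\mathcal N\eta=\sum_i(-\hat g_i^2\dot e_i^2+2\hat w_i^2\dot e_i\dot t_i-\hat a_i^2\dot t_i^2)+k'Kk.$$

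Each block of $\mathcal N$ is a block of a matrix $\sum_{i,j}L_{ij}\omega_i\omega_j'$, where $L$ is $\mathcal F$-measurable and $\|L\|\prec1$. Given $\mathcal F$, both its part with $i\ne j$ and its centered part with $i=j$ have expected squared Frobenius norm at most

$$C\|L\|_F^2\max_iE[\|\omega_i\|^4\mid u_i]\prec np^2.$$

With $\bar N=E[\mathcal N\mid\mathcal F]/n$, we therefore have, for every $\varepsilon>0$,

$$\|\mathcal N-n\bar N\|=O_p(pn^{1/2+\varepsilon}).\tag{A13}$$

By Lemma A5 (ii), the terms with $i=j$ give $\dot e_i^2$, $2\dot e_i\dot t_i$, and $\dot t_i^2$ the coefficients $\tau fw^4-g^2$, $fw^2$, and $-fa^2$. These are evaluated at $(u_i,t_i,\hat\tau)$, with errors $O_\prec(n^{-1/2})$. Lemma A5 (iii) now gives $\mathcal N/n=N+o_p(1)$, and so $\bar N=N+o_p(1)$. This proves (ii). The same argument, with only the terms $i=j$, proves (i).

Now let $\|\eta\|\le\sqrt{p/n}\log n$. Consider the vectors with elements $e/(1+eb)$ and $b/(1+eb)$ at the trial point. By (A12), they differ from their linearizations

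$$\hat a_i+\hat w_i^2\dot e_i-\hat a_i^2\dot b_i\qquad\text{and}\qquad\hat g_i+\hat w_i^2\dot b_i-\hat g_i^2\dot e_i\tag{A14}$$

by $O_\prec(\sqrt{p^3/n})$ in Euclidean norm. By (A11), the gradient in $\lambda$ at $\tilde\lambda$ is $O_\prec(p^{3/2})$. The negative Hessian has eigenvalues at least $cn$.

By (F3), the exact maximizer exists and lies within $O_\prec(p^{3/2}/n)$ of $\tilde\lambda$. Hence (A14) approximates the two vectors at the exact maximizer with the same error. By the envelope theorem, $\nabla\Phi(\eta)$ is $S$ with $\hat a_i$ and $\hat g_i$ replaced by the elements of these vectors. Inserting (A14) gives

$$\|\nabla\Phi(\eta)-S-\mathcal N\eta\|\prec p^{3/2}.$$

Part (iii) follows from (A13) and Assumption 1 (iii). □

**Proof of Theorem 2.** Let $\bar\Gamma$, $\bar\Omega$, and $\bar J$ be formed from $\bar N$ as $\Gamma$, $\Omega$, and $J$ are formed from $N$. Put $\bar T=(I,-\bar\Gamma'\bar\Omega^{-1})$.

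Suppose that $\|\delta\|\le2\sqrt{p\log n/n}$. By Lemmas A2 and A6, w.p.a.1, $\mu'\nabla_\mu\Phi<0$ on the sphere $\|\mu\|=\frac12\sqrt{p/n}\log n$. Since $\Phi$ is concave in $\mu$, all its maximizers lie inside this sphere. The maximizer in $(\mu,\lambda)$ is nondegenerate, because a singular Hessian would give a line of maximizers.

Solve the first-order condition for $\mu$, and use (A6) with $\|\beta\|\le C$. This gives

$$n\nabla\hat Q_n(\theta)=\bar TS+n\bar J\Delta+o_p(\sqrt n)\quad\text{uniformly in }\|\Delta\|\le\sqrt{p\log n/n}.\tag{A15}$$

At $\delta=0$, the maximizing $\mu$ is $O_p(\sqrt{p/n})$. Concavity then yields $n\hat Q_n(\theta_0)\le\Phi(0)+O_p(p)$.

Next, put $\gamma'=\gamma_n+n^{-1/2}\log^2n$ and $w_i=w(u_i,s_{\gamma'}h_i,\tau_{\gamma'})$. By (A4) and Chebyshev's inequality, $-\mathbf h'\mathbf a/\|\mathbf a\|=\sqrt{n\gamma'}+O_p(1)$. Since $E[\phi(w)]$ is smooth in $\gamma'$, Lemma A4 without $\zeta$ gives

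$$\Phi(0)/n\le Q_{\gamma_n}(\theta_0)+C\varepsilon_n\quad\text{w.p.a.1.}$$

Note that $\varepsilon_n=o(n^{-1/3})$. For $\|\Delta\|\ge n^{-1/6}$, apply Lemma A3 and Assumption 4. For $\|\Delta\|\le n^{-1/6}$, apply Lemma A6 (ii) with $\mu=-\Omega^{-1}\Gamma\delta$, for which $\eta'N\eta=\delta'J\delta$. Together they give, uniformly over $\Theta_n$,

$$\hat Q_n(\theta)-\hat Q_n(\theta_0)\ge c\min\{1,\|\Delta\|^2\}-O_p(p/n).\tag{A16}$$

We finish with the two-step argument of Huang and Xie (2007), also used by Ando and Sueishi (2019). The criterion is lower semicontinuous, and the penalty at $\theta_0$ is $O(q\kappa^2)=o(1)$. By (A16), a minimizer exists w.p.a.1, and $\|\hat\theta_n-\theta_0\|^2=O_p(p/n+q\kappa^2)$.

This gives the rate for those $n$ with $q\kappa^2\le p/n$. For the other $n$, Assumption 5 implies that w.p.a.1 the first $q$ elements of $\hat\theta_n$ exceed $a_0\kappa$ in absolute value. The penalty at $\hat\theta_n$ is then at least that at $\theta_0$, and (A16) gives the rate.

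Now let $\kappa\sqrt{n/p}\to\infty$. W.p.a.1, all elements of $\hat\theta_{2n}$ are smaller than $\kappa$ in absolute value. A nonzero element would require $|\partial\hat Q_n(\hat\theta_n)/\partial\theta_j|=\kappa$. But (A15) gives $\|\nabla\hat Q_n(\hat\theta_n)\|=O_p(\sqrt{p/n})$. Hence $\hat\theta_{2n}=0$ w.p.a.1.

The elements of $\hat\theta_{1n}$ exceed $a_0\kappa$ in absolute value w.p.a.1. So $\hat\theta_n$ has the largest possible penalty among vectors with $\theta_2=0$, and it therefore minimizes $\hat Q_n$ among them. The first-order condition and (A15) give

$$\sqrt n(\hat\theta_{1n}-\theta_{10})=-\bar J_{11}^{-1}n^{-1/2}(\bar TS)_1+o_p(1),$$

where the subscript $1$ selects the first $q$ elements.

Given $\mathcal F$, the leading term is a sum of independent centered vectors with covariance $V_{1n}+o_p(1)$. The sum of the conditional fourth moments of their norms is $O_p(n^\varepsilon p^2/n)=o_p(1)$. Statements 2 and 3 follow from Lemma A2, Chebyshev's inequality, and the conditional Lyapunov theorem. When $\kappa=0$, use the first-order condition for the whole vector. □

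**Proof of Theorem 3.** By rescaling, take $\sigma=1$. We write $\gamma$ for $\gamma_n$; the bounds below are locally uniform in it.

*Part 1.* Assumption 3 holds because $(\tilde x,\zeta)$ is centered and independent of $u$. Put $\varrho=\|E[\zeta e_\theta]\|\le1$. Then

$$\varrho^2=\Delta'\Lambda\Delta/\|y-x'\theta\|_2^2\ge c\min\{1,\|\Delta\|^2\}.$$

For a small constant $\varepsilon$, choose $\mu=\varepsilon E[\zeta e_\theta]$ and $s^2=s_\gamma^2-\varepsilon^2\varrho^2(1-\varrho^2)$. By joint normality, $(e_\theta,\mu'\zeta+sh)$ has the law of $(u,\varepsilon\varrho^2u+s_\gamma h)$.

By (A3) and continuity, the minimizing $\tau$ lies in $[\tau_\gamma/2,2\tau_\gamma]$ when $\varepsilon$ is small. On this interval, the derivative of $E[M(u,mu+s_\gamma h,\tau)]$ in $m\in[0,1]$ is $E[u^2w]\ge c$. Therefore

$$G_\gamma(\theta,\mu,s,\tau)\ge G_\gamma(\theta_0,0,s_\gamma,\tau)+c\varepsilon\varrho^2-C\varepsilon^2\varrho^2\ge Q_\gamma(\theta_0)+c\varepsilon\varrho^2/2.$$

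This is Assumption 4.

Gaussian integration by parts and (3) give

$$E[M_{ee}]=E[ug]=E[1-w]=0,\qquad E[M_{et}]=\chi=E[gh]/s_\gamma,\qquad E[fa^2]=\gamma/\tau_\gamma.$$

Thus $\Psi=0$, $\Gamma=\chi\Lambda^{1/2}$, and $\Omega=(\gamma/\tau_\gamma)I$. It follows that $J=\iota\Lambda$ and $\Sigma=E[(g+\iota a/\chi)^2]\Lambda+E[g^2]\Upsilon$, which gives (4).

Since $E[u(g/\iota+a/\chi)]=1$, we have $A_1\ge1$. Equality would require $g/\iota+a/\chi=u$. This is impossible, because $g\to1/u$ and $a\to0$ as $h\to\infty$ with $u>0$ fixed.

Next, $E[g^2]\ge s_\gamma^2\chi^2$ and (A4) give $A_2\ge\gamma E[a^2]/\chi^2$. Bessel's inequality and (A4) give

$$E[a^2]>\chi^2+(E[ah])^2=\chi^2+\gamma E[a^2].$$

The inequality is strict because $a$ has the sign of $u$ and $E[ah]\neq0$, so $a$ is not linear in $(u,h)$. Hence $A_2>\gamma/(1-\gamma)$.

*Part 2.* Here constants do not depend on small $\gamma$, and orders of random variables are meant in every $L^k$ norm. Let $e$ be a multiple of $y-x'\theta$ with $E[e^2]\in[1,2]$. Using $e$ in place of $e_\theta$ only rescales $(\mu,s)$ by a bounded factor and possibly changes the sign of $\mu$. Choose $s=s_\gamma$ and $\mu=\sqrt\gamma E[\zeta e]$.

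For $\tau\in[\tau_\gamma/2,2\tau_\gamma]$, Lemma A1 and (A1) give $w=1+O(\sqrt\gamma)$. Since $\sqrt\gamma s_\gamma\sim\tau_\gamma$, (A3) shows that the minimizing $\tau$ lies in this interval for small $\gamma$.

Suppose first that $\|\tilde x'\Delta\|_2\le|1-\beta'\Delta|$, and take $e=u-\tilde x'\delta$. Expand $M$ to second order around $(u,sh)$. The linear terms have mean zero by Assumption 3. Along the segment, $M_{ee}=O(\gamma)$, $M_{et}=1+O(\sqrt\gamma)$, and $M_{tt}=O(1)$. Hence

$$G_\gamma(\theta,\mu,s,\tau)-G_\gamma(\theta_0,0,s,\tau)\ge\sqrt\gamma\,\|E[\zeta x']\delta\|^2-C\gamma\|\delta\|^2\ge c\sqrt\gamma\,\|\delta\|^2.$$

Here $\|\delta\|\ge c\min\{1,\|\Delta\|\}$ and $G_\gamma(\theta_0,0,s,\tau)\ge Q_\gamma(\theta_0)$.

In the remaining case, take $e=e_\theta$, for which $\|E[\zeta e]\|\ge c$. Since $M\ge tew=te+O(\gamma)$, we obtain $G_\gamma\ge c\sqrt\gamma-C\gamma$. Inserting $w=1$ shows that $Q_\gamma(\theta_0)\le C\gamma$. Assumption 4 follows for small $\gamma$. □

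**Proof of Theorem 4.** By construction, $E[\tilde xu]=0$. Suppose that $E[\tilde xu^{2j-1}]=0$ for all $j$. Each component of the signed measure $E[\tilde xu1\{u^2\in\cdot\}]$ then has all moments zero. It also has an exponential moment by Assumption 2, so it vanishes. This is Assumption 3 (ii). Hence the stated $j$ exists.

Since $g=(1-w)/u$, Lemma A2 and (A5) give

$$\nabla Q_\gamma(\theta_0)=\pi_j(\alpha)\tau_\gamma^jE[\tilde xu^{2j-1}]+O(\tau_\gamma^{j+1/2}),\qquad\alpha=s_\gamma/\sqrt{\tau_\gamma}.$$

By Lemma A1, this is the stated expansion, with

$$\pi_j=\pi_j(1)=\frac{(2j)!}{2^jj!\,(j+1)!}\sum_{l=0}^j(-2)^l\binom jl\frac{(j+1)!}{(l+1)!}.$$

Every term of the sum with $l<j$ is divisible by $j(j+1)$, and the last term is $(-2)^j$. For $j\ge2$, the number $j(j+1)$ has an odd prime factor. Hence $\pi_j\ne0$.

Thus $\nabla Q_\gamma(\theta_0)\ne0$ for all small $\gamma$. By the proof of Lemma A1, this gradient is analytic in $\gamma\in(0,1/2)$. Its zeros therefore have no accumulation point in $[0,1/2)$. For any other $\gamma$, some closed neighborhood of $\theta_0$ contains no minimizer of $Q_\gamma$, and Theorem 1 applies. □
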